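# Self-Directed Learning of Boolean Threshold Functions Takes Nearly Quadratically Many Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner can often avoid almost all of its mistakes if it may choose the order in which it labels the data. This paper determines, up to a logarithmic factor, what this freedom is worth for linear threshold functions over $\{0,1\}^d$. Their self-directed learning complexity was known to lie between $\Omega(d)$ and $O(d^2)$. We prove that it is $\Omega(d^2/\log d)$, and we obtain the analogous result for polynomial threshold functions of every fixed degree. When only $u$ weights are unknown, for $u$ between a constant multiple of $\log d$ and $d^{1-\varepsilon}$, we prove the tight bound $\Theta(ud/\log d)$. The lower bounds carry over to learning from smallest counterexamples under any ordering, and from nearest contrastive examples under any distance function.

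## 1 Introduction

In self-directed learning, introduced by Goldman and Sloan [7], a learner labels all instances of a finite domain in an order that it chooses adaptively. It sees the correct label after each prediction and pays only for its mistakes.

Intuitively, choosing the order helps because one mistake can then carry many bits. Consider a threshold on $N$ points of a line. An adversarial order forces about $\log N$ mistakes. A learner that sweeps the points from left to right errs at most once, and the position of its mistake reveals the target. Similar savings are known for monomials, monotone DNF formulas and boxes on a grid [7]. The model has also been studied for finite automata [3] and decision lists [10], and its complexity has combinatorial characterizations [1, 2, 5].

For halfspaces on $N$ points in $d$ dimensions, the halving algorithm makes $O(d\log N)$ mistakes in any order [8]. Diakonikolas, Kontonis, Tzamos and Zarifis [6] asked whether self-directed learners can bypass this bound. They showed that $O(d\log\log N)$ mistakes suffice for random points on the sphere, and that $\mathrm{poly}(d)$ mistakes suffice to label 99% of any point set.

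Neither result determines the complexity over the classical domain of threshold functions, the Boolean cube. There, an adversarial order forces $\Theta(d^2)$ mistakes [8, 9], whereas substituting $N=2^d$ into the bound for the sphere would suggest $O(d\log d)$. To our knowledge, the only bounds available on the self-directed complexity were the generic ones, $\Omega(d)$ and $O(d^2)$. The usual quadratic lower bound does not apply: it makes the learner run a binary search for each weight, and a self-directed learner replaces each search by one sweep.

The goal of this paper is to show that the correct exponent is nevertheless 2. Our first and main contribution is a lower bound of $\Omega(d^2/\log d)$, which becomes $\Omega(d^{q+1}/\log d)$ for threshold functions of degree $q$. Our second contribution is a learner that does save a logarithmic factor when at most $d^{1-\varepsilon}$ weights are unknown, matching our lower bound. As a third contribution, we derive lower bounds for query models in which the oracle selects examples by a known rule. As in [5, 7], learners are deterministic. For the full class, a gap of order $\log d$ remains.

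## 2 The Self-Directed Model

A concept class $\mathcal C$ over a finite domain $\mathcal X$ is a nonempty set of functions $\mathcal X\to\{0,1\}$. An instance is *constant on* $\mathcal C$ if all concepts in $\mathcal C$ give it the same label. We write $\log$ for the binary logarithm.

$\mathrm{LTF}_d$ is the class of functions $x\mapsto\mathbf 1[w\cdot x\ge t]$ over $\{0,1\}^d$. More generally, $\mathrm{PTF}_{d,q}$ consists of the functions $\mathbf 1[P(x)\ge0]$, where $P$ is a real polynomial of degree at most $q$.

**Definition 1** ([7])**.** In each round, a self-directed learner selects a new instance, predicts its label, and receives its label under the target concept. It continues until $\mathcal X$ is exhausted. $\mathrm{SD}(\mathcal C)$ is the least $t$ such that some deterministic learner makes at most $t$ mistakes on every target in $\mathcal C$.

This is a finite game of perfect information. Hence $\mathrm{SD}(\mathcal C)\ge t$ iff an adversary can force $t$ mistakes while keeping its answers consistent with some concept. The following bounds are well known.

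**Proposition 2.** $\log|\mathcal C|/\log(|\mathcal X|+1)\le \mathrm{SD}(\mathcal C)\le\log|\mathcal C|$.

*Proof.* For a fixed learner, the set of rounds with a mistake determines the target. There are at most $(|\mathcal X|+1)^t$ such sets of size at most $t$. The upper bound is achieved by halving. □

We also use a standard consequence of [16] and Sauer's lemma. For any maps $\phi:\mathcal X\to\mathbb R^g$ and $\theta:\mathcal X\to\mathbb R$,

$$\big|\{x\mapsto \mathbf 1[p\cdot\phi(x)\ge\theta(x)] : p\in\mathbb R^g\}\big|\le(|\mathcal X|+1)^g. \tag{1}$$

For fixed $q$, it is known that $\log|\mathrm{PTF}_{d,q}|=\Theta(d^{q+1})$ [11, 13]. Proposition 2 thus leaves a gap of order $d$.

Our lower bounds use the following form of the adversary arguments in [1, 5].

**Lemma 3.** Let $\mathcal U=\mathcal C_1\cup\dots\cup\mathcal C_r$, where $\mathrm{SD}(\mathcal C_i)\ge t$ for all $i$. Suppose that some instance is not constant on $\mathcal U$. Suppose also that each such instance has label 0 throughout some $\mathcal C_i$ and label 1 throughout some $\mathcal C_j$. Then $\mathrm{SD}(\mathcal U)\ge t+1$.

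*Proof.* The adversary returns the common label until the learner first selects an instance $x$ that is not constant on $\mathcal U$. It contradicts the prediction for $x$ and commits to a class $\mathcal C_i$ that agrees with this answer throughout. All instances selected so far are constant on $\mathcal C_i$. The rest of the play, preceded by correct predictions on those instances, therefore defines a learner for $\mathcal C_i$. Some target in $\mathcal C_i$ forces it to make $t$ further mistakes. □

**Remark 4.** Passing to a subclass cannot increase $\mathrm{SD}$. Moreover, let $\mathcal C^{\oplus m}$ be the class over $[m]\times\mathcal X$ obtained by choosing a concept of $\mathcal C$ independently on each copy of $\mathcal X$. Running one adversary per copy gives $\mathrm{SD}(\mathcal C^{\oplus m})\ge m\cdot\mathrm{SD}(\mathcal C)$.

## 3 Mistake Bounds for Classes with Few Directions

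An instance of a halfspace class is a hyperplane in parameter space. This section considers classes in which these hyperplanes fall into few parallel families.

**Definition 5.** A *$(g,K)$-class* is given by $K$ affine functions $\ell_k(p)=a_k\cdot p+s_k$ on $\mathbb R^g$ and a finite domain of pairs $(k,\theta)\in[K]\times\mathbb R$. Its concepts are
$$f_p(k,\theta)=\mathbf 1[\ell_k(p)\ge\theta],\qquad p\in\mathbb R^g.$$
The instances with first component $k$ form the $k$th *bundle*.

**Example 1.** On a single bundle, every concept is a threshold in $\theta$. Given a guess $f_p$, a learner can sweep the bundle as follows. It first predicts 1 on the instances guessed positive, in increasing order of $\theta$. It then predicts 0 on the others, in decreasing order. A mistake determines all remaining labels of the bundle. So a sweep costs at most one mistake, and none if the guess is correct on the bundle. In particular, every $(g,K)$-class has $\mathrm{SD}\le K$.

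**Example 2.** Fix the weights $w_{u+1},\dots,w_d$ of a linear threshold function, and leave $p=(w_1,\dots,w_u,t)$ unknown. A point $x$ acts as an instance with $a=(x_1,\dots,x_u,-1)$, $s=0$ and $\theta=-\sum_{i>u}w_ix_i$. Up to repeated instances, which cost nothing, this is a $(u+1,2^u)$-class. We denote by $\mathrm{SD}_{d,u}$ its largest self-directed complexity over all choices of the fixed weights. Note that $\mathrm{SD}_{d,d}=\mathrm{SD}(\mathrm{LTF}_d)$.

Sweeping the bundles in a suitable order improves on halving.

**Theorem 6.** Let $\mathcal C$ be a $(g,K)$-class over at most $N$ instances, where $N\ge K\ge2$, and let $\rho=\log(N+1)/\log K$. Then
$$\mathrm{SD}(\mathcal C)\le\frac{16\,g\log(N+1)}{\log(2\rho)}.$$
Moreover, a randomized learner makes at most $g(1+\ln K)$ mistakes in expectation on each fixed target.

*Proof. (Sketch.)* Sweep the bundles in random order, guessing a consistent parameter vector of minimum norm. Backwards analysis, as used for linear programming [4, 15], bounds the probability of a mistake in sweep $j$ by $g/j$. It also gives a tail bound strong enough for a union bound over all targets. The full proof is in the appendix. □

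With Example 2, this yields:

**Corollary 7.** $\mathrm{SD}_{d,u}=O\big(ud/\log(2d/u)\big)$ for $1\le u\le d$.

Table 1 compares this bound, and the lower bounds of the next section, with Proposition 2.

| | from Proposition 2 | this paper |
|---|---|---|
| $\mathrm{SD}(\mathrm{LTF}_d)$ | $\Omega(d)$, $O(d^2)$ | $\Omega(d^2/\log d)$ |
| $\mathrm{SD}(\mathrm{PTF}_{d,q})$ | $\Omega(d^q)$, $O(d^{q+1})$ | $\Omega(d^{q+1}/\log d)$ |
| $\mathrm{SD}_{d,u}$ for $C\log d\le u\le d^{1-\varepsilon}$ | $\Omega(u)$, $O(ud)$ | $\Theta(ud/\log d)$ |

*Table 1: Self-directed complexity over $\{0,1\}^d$. Here $q$ and $\varepsilon>0$ are fixed, and $C$ is an absolute constant.*

## 4 Lower Bounds

We first construct a class with $O(\log K)$ parameters for which the bound $K$ from Example 1 is optimal up to a constant factor. We then place many copies of this class in the cube.

### 4.1 A Lower Bound in Logarithmic Dimension

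For a power of two $K=2^\kappa$, let
$$g=120\kappa,\qquad B=K^4+1,\qquad R=\lceil K/\kappa\rceil,$$
$$\Theta_K=\Big\{\sum_{j=0}^{R-1}D_jB^j : D_j\in\{0,\dots,B-2\}\Big\}.$$
Thus $\Theta_K$ consists of the numbers with $R$ digits in base $B$ that avoid the digit $B-1$. It contains almost all integers in $[0,B^R)$, yet has gaps at every scale. It is also the set of subset sums of the numbers $2^tB^j$ with $0\le t<4\kappa$ and $0\le j<R$. For $K\ge16$, there are at most $5K$ of these numbers.

**Theorem 8.** For every sufficiently large $K=2^\kappa$, there are $a_1,\dots,a_K\in\{-1,1\}^g$ and integers $s_1,\dots,s_K$ such that the corresponding $(g,K)$-class $\mathcal G_K$ over $[K]\times\Theta_K$ satisfies $\mathrm{SD}(\mathcal G_K)\ge K/4$.

*Proof. (Sketch.)* The adversary maintains an ellipsoid of parameter vectors. Near both ends of the ellipsoid in each direction $a_k$, it prepares a smaller ellipsoid on which $\ell_k$ stays inside a gap of $\Theta_K$. A sweep of bundle $k$ can then be stopped by a mistake before it reveals the fine position of $p$.

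Bundles that are nearly parallel to $a_k$, in the metric of the current ellipsoid, must be placed in gaps too. For random directions, this happens rarely along every play. Each bundle placed in a gap costs $O(\log K)$ bits of volume, which is $O(1)$ bits per dimension. Hence $O(K)$ bits of precision support $\Omega(K)$ mistakes. The full proof is in the appendix. □

Nested convex sets are familiar from resisting oracles in convex optimization [12], and retreating into gaps at every scale from Schmidt's game [14]. Here the retreats for all directions must be prepared simultaneously, since the learner's correct predictions are free.

### 4.2 Lower Bounds over the Boolean Cube

The next lemma uses the standard device of large weights to make all points outside an affine subspace uninformative.

**Lemma 9.** Let $Z\subseteq\{0,1\}^d$ be the solution set of finitely many linear equations with integer coefficients, and let $\pi$ map $Z$ onto the domain of a class $\mathcal C$. Suppose each $f\in\mathcal C$ has a polynomial $P_f$ with $f(\pi(x))=\mathbf 1[P_f(x)\ge0]$ for all $x\in Z$. Then there is an affine function $A$ such that the class $\{\mathbf 1[A+P_f\ge0]:f\in\mathcal C\}$ over $\{0,1\}^d$ has self-directed complexity at least $\mathrm{SD}(\mathcal C)$.

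*Proof.* Write the equations as $e_i(x)=0$. Let $e=\sum_i\Gamma^ie_i$, where the integer $\Gamma$ exceeds every $|e_i(x)|$ on the cube. Then $e$ is integer-valued on the cube and vanishes exactly on $Z$. Put $A=\Lambda e$, where $\Lambda$ exceeds all of the finitely many values $|P_f(x)|$.

Outside $Z$, the label is determined by the sign of $e$ and does not depend on $f$. On $Z$, it equals $f(\pi(x))$. Whenever the learner selects $x\in Z$ with a new value $\pi(x)$, pass $\pi(x)$ and the prediction to an optimal adversary for $\mathcal C$. For an old value, repeat the earlier label. Since $\pi$ is onto, this plays a complete game on $\mathcal C$. □

We can now prove the main result. The copies of $\mathcal G_K$ will share the $O(K)$ variables that encode $(k,\theta)$, so that each copy needs only $O(\log K)$ variables of its own.

**Theorem 10.** There is an absolute constant $C$ such that, as $d\to\infty$:

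1. $\mathrm{SD}(\mathrm{LTF}_d)=\Omega(d^2/\log d)$.
2. $\mathrm{SD}_{d,u}=\Omega(ud/\log d)$ for $C\log d\le u\le d$.
3. $\mathrm{SD}(\mathrm{PTF}_{d,q})=\Omega(d^{q+1}/\log d)$ for every fixed $q\ge1$.

*Proof.* Statement 1 is the case $u=d$ of statement 2, which we prove first. Let $K$ be the largest power of two not exceeding $d/18$, and let $m=\lfloor u/(9g)\rfloor$. With $C=1080$, we have $m\ge1$ and hence $m\ge u/(18g)$.

We use the following Boolean variables:

- $\alpha_1,\dots,\alpha_m$, which select a copy of $\mathcal G_K$;
- $\beta_1,\dots,\beta_K$, which select a bundle;
- $z_{j,t}$ for $0\le j<R$ and $0\le t<4\kappa$, which encode $\theta(z)=\sum_{j,t}2^tB^jz_{j,t}$;
- $x^+_{i,j}$ and $x^-_{i,j}$ for $i\in[m]$ and $j\in[g]$.

These are at most $6K+3mg\le2d/3$ variables. All other variables are ignored. Let $Z$ be defined by
$$\sum_i\alpha_i=1,\qquad \sum_k\beta_k=1,\qquad x^+_{i,j}+x^-_{i,j}=\alpha_i\quad\text{for all }i,j,$$
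$$\sum_i(x^+_{i,j}-x^-_{i,j})=\sum_ka_{k,j}\beta_k\quad\text{for all }j.$$
A solution selects one copy $i$ and one bundle $k$. The difference $x^+_{i,j}-x^-_{i,j}$ equals $a_{k,j}$ for the selected copy and 0 for every other copy. Let $\pi$ map the solution to $(i,(k,\theta(z)))$. Every choice of $i$, $k$ and $z$ extends to a solution, so $\pi$ is onto the domain of $\mathcal G_K^{\oplus m}$.

The concept with parameter vectors $p^{(1)},\dots,p^{(m)}$ is represented on $Z$ by
$$P=\sum_{i,j}p^{(i)}_j(x^+_{i,j}-x^-_{i,j})+\sum_ks_k\beta_k-\theta(z). \tag{2}$$
Lemma 9, Remark 4 and Theorem 8 give a subclass of $\mathrm{LTF}_d$ of complexity at least $mK/4=\Omega(ud/\log d)$. Only $2mg\le u$ weights vary within this subclass. This proves statement 2.

For statement 3, take $u=d$ and $n=\lfloor d/(3q)\rfloor$. From the unused variables, form $q-1$ groups $y_{r,1},\dots,y_{r,n}$. Add equations requiring each group to sum to 1, so that the groups select an index $J\in[n]^{q-1}$. In (2), replace $p^{(i)}_j$ by
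$$\sum_Jp^{(i,J)}_j\prod_{r=1}^{q-1}y_{r,J_r}.$$
The resulting polynomials have degree at most $q$ and represent $mn^{q-1}$ independent copies of $\mathcal G_K$, indexed by $(i,J)$. The same argument gives the lower bound $mn^{q-1}K/4$. □

Together with Corollary 7, we obtain a tight bound.

**Corollary 11.** For fixed $\varepsilon>0$ and $C\log d\le u\le d^{1-\varepsilon}$, we have $\mathrm{SD}_{d,u}=\Theta(ud/\log d)$.

**Remark 12.** The logarithmic loss is not an artifact of our analysis. By Theorem 6, every class as in Definition 5 with at most $d+1$ parameters, $2^d$ instances and $2^{d^{1-\varepsilon}}$ bundles has complexity $O(d^2/\log d)$. This includes $\mathcal G_K^{\oplus m}$, which has fewer than $d^2$ bundles.

### 4.3 Lower Bounds for Oracles with Known Selection Rules

An *ordered equivalence query* consists of a partial function $h$ from $\mathcal X$ to $\{0,1\}$ and an ordering of its domain. The oracle returns the first instance on which $h$ is wrong, or reports that there is none. A *nearest contrastive query* is an instance $x$. The oracle returns its label and a closest instance with the opposite label, if one exists, under a distance function known to the learner [10].

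**Corollary 13.** Every deterministic learner that identifies all targets in $\mathrm{LTF}_d$ needs $\Omega(d^2/\log d)$ ordered equivalence queries in the worst case. The same holds for nearest contrastive queries under any distance function.

*Proof.* We use the simulation of smallest counterexamples by self-directed learners [3]. Go through the domain of $h$ in the given order, looking up known labels and predicting $h$ elsewhere, until the first disagreement. This answers the query with at most one mistake. Once the target is identified, no further mistakes occur.

For the second claim, Mansouri, Simon, Singla, Chen and Zilles [10, Section 4.1] proved that every class $\mathcal C$ over a finite domain requires at least $\lceil\mathrm{SD}(\mathcal C)/2\rceil$ nearest contrastive queries, for every distance function $\mathcal X\times\mathcal X\to\mathbb R^{\ge0}$. Theorem 10 now gives both claims. □

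## 5 Conclusions

We showed that choosing the order of predictions saves at most a factor of $O(\log d)$ when learning Boolean threshold functions of any fixed degree. In the range of Corollary 11, the bound given by halving is too large by exactly this factor.

Two questions remain open. The first is where $\mathrm{SD}(\mathrm{LTF}_d)$ lies between $d^2/\log d$ and $d^2$. The second concerns randomized learners facing a target fixed in advance, as in [6]. Our lower bound does not cover them: by Theorem 6, they learn our hard subclass with $O(d\log d)$ expected mistakes. We do not know whether a comparable bound holds for all of $\mathrm{LTF}_d$.

## A Appendix

We give the complete proofs of Theorems 6 and 8.

### A.1 Proof of Theorem 6

Fix one parameter vector for each of the finitely many concepts. Choose $\gamma>0$ so that each of these vectors satisfies $\ell_k(p)\le\theta-\gamma$ on all of its negative instances.

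Fix a target. For a set $S$ of bundles, consider the constraints $\ell_k(p)\ge\theta$ for the positive instances of these bundles and $\ell_k(p)\le\theta-\gamma$ for the negative ones. They define a nonempty polyhedron. Let $p(S)$ be its unique point of minimum Euclidean norm.

The learner processes the bundles in a uniformly random order. Having processed $S$, it sweeps the next bundle $k$ as in Example 1, with guess $f_{p(S)}$. This costs at most one mistake, and none if $p(S)=p(S\cup\{k\})$.

By the optimality conditions and Carathéodory's theorem for cones, $p(S)$ is already the minimum-norm solution of at most $g$ of its constraints. Removing a bundle that contains none of these leaves $p(S)$ unchanged. So at most $g$ bundles $k\in S$ satisfy $p(S\setminus\{k\})\ne p(S)$.

Let $S_j$ be the set of the first $j$ bundles, and let $F_j$ be the event $p(S_{j-1})\ne p(S_j)$. Condition on the bundles in positions $j+1,\dots,K$. This determines $S_j$ and the events $F_{j+1},\dots,F_K$, while the $j$th bundle is uniform in $S_j$. Hence $F_j$ has conditional probability at most $g/j$. The expected number of mistakes is therefore at most
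$$\mu:=\sum_{j\le K}g/j\le g(1+\ln K).$$
The same conditioning gives $\Pr[\bigcap_{j\in J}F_j]\le\prod_{j\in J}g/j$ for every $J\subseteq[K]$. Summing over all $J$ of size $t$,
$$\Pr[\text{at least }t\text{ mistakes}]\le\mu^t/t!\le(e\mu/t)^t.$$

Let $H=g\log(N+1)$ and $t=\lceil16H/\log(2\rho)\rceil$. We have $\mu\le2g\log K=2H/\rho$, and $\log(2\rho)\le2\sqrt\rho$ since $\rho\ge1$. Thus
$$t/(e\mu)\ge4\sqrt\rho/e\ge\sqrt{2\rho},$$
and the probability above is at most $(2\rho)^{-t/2}\le2^{-8H}$. By (1), there are at most $2^H$ targets. So some fixed order of the bundles yields at most $t-1$ mistakes on all of them. □

### A.2 Proof of Theorem 8

Throughout, $K$ is sufficiently large, $T=K/2$ and $\eta=1/(4B^2)$. We begin by quantifying the gaps of $\Theta_K$.

**Lemma 14.** For all $y\in\mathbb R$ and $h>0$, there is $y'$ with $|y'-y|\le h/2$ such that $[y'-\eta h,\,y'+\eta h]$ is disjoint from $\Theta_K$.

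*Proof.* For all integers $i,j$, the interval $I_{i,j}=[iB^{j+1}-B^j,\,iB^{j+1})$ misses $\Theta_K$. Indeed, for $j<0$ it contains no integer. For $j\ge0$, each nonnegative integer in it has digit $B-1$ in position $j$.

Choose $j$ with $2B^{j+1}\le h<2B^{j+2}$. Then $[y-h/2,y+h/2]$ contains some $I_{i,j}$. Its half-length $B^j/2$ exceeds $\eta h$, so its midpoint serves as $y'$. □

**Ellipsoids.** For a positive definite $g\times g$ matrix $Q$, write $\|z\|_Q=(z^\top Qz)^{1/2}$ and $E(c,Q)=\{p:\|p-c\|_Q\le1\}$. Let $\lambda_1\le\dots\le\lambda_g$ be the eigenvalues of $Q$. Call $Q$ *rounded* if $\lambda_1=\lambda_{g/2}$. Relative to $(c,Q)$, put
$$y_k=\ell_k(c),\qquad h_k=(a_k^\top Q^{-1}a_k)^{1/2},\qquad v_k=Q^{-1}a_k/h_k.$$
By direct calculation and Cauchy–Schwarz,
$$\|v_k\|_Q=1,\qquad a_k\cdot v_k=h_k,\qquad |a_k\cdot z|\le h_k\|z\|_Q\ \text{ for all }z. \tag{3}$$

We use three operations. In each, $y_k$, $h_k$ and $v_k$ refer to the pair $(c,Q)$ to which the operation is applied.

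- **Move**$(k,\sigma)$, for $\sigma\in\{-1,1\}$, produces $(c+\tfrac34\sigma v_k,\ 64Q)$.
- **Retire**$(k)$ applies Lemma 14 to $y_k$ and $h_k$, choosing $y'$ by a fixed rule. It produces
$$c'=c+\frac{y'-y_k}{h_k}\,v_k,\qquad Q'=4Q+\frac{a_ka_k^\top}{(\eta h_k)^2}.$$
- **Round** replaces each eigenvalue $\lambda_i$ by $\max(\lambda_i,\lambda_{g/2})$, keeping the center and the eigenvectors.

**Lemma 15.** Let $\Psi(Q)$ be the geometric mean of $\lambda_{g/2},\dots,\lambda_g$.

1. Each operation produces an ellipsoid contained in the previous one.
2. After Retire$(k)$, every instance of bundle $k$ is constant on $\{f_p:p\in E(c',Q')\}$.
3. Move multiplies $\Psi$ by 64, Retire multiplies it by at most 8, and Round preserves it.

*Proof.* Statement 1 follows for Move from $\frac34+\frac18\le1$, and for Round because the quadratic form only increases. For Retire, we have $\|c'-c\|_Q\le\frac12$, and every $p\in E(c',Q')$ satisfies $\|p-c'\|_Q\le\frac12$.

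Such a $p$ also satisfies $|a_k\cdot(p-c')|\le\eta h_k$, and $\ell_k(c')=y'$. So $\ell_k(p)$ stays in an interval disjoint from $\Theta_K$. This proves statement 2.

In statement 3, only Retire needs an argument. The matrix determinant lemma gives $\det Q'/\det(4Q)=1+4B^4$. Since $Q'\succeq4Q$, every ratio $\lambda_i(Q')/(4\lambda_i(Q))$ is at least 1. The product of any $g/2+1$ of these ratios is therefore at most $1+4B^4\le K^{60}=2^{g/2}$, so their geometric mean is at most 2. □

**The tree of states.** A *state* is a triple $(c,Q,D)$, where $D\subseteq[K]$ is the set of retired indices. The root is $(0,\,2^{-6K}I,\,\emptyset)$. In a given state, and for distinct $k,l\notin D$, call $l$ a *neighbor* of $k$ if
$$|a_l\cdot v_k|>h_l/2.$$
The state has one child for each $k\notin D$ and $\sigma\in\{-1,1\}$, obtained as follows:

1. Apply Move$(k,\sigma)$.
2. Retire $k$, and then retire its neighbors in increasing order. The neighbors are those determined in the parent state. Add all these indices to $D$.
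3. Apply Round.

A state is *active* if $|\theta-y_k|\le h_k/2$ for some $k\notin D$ and $\theta\in\Theta_K$. The *class of a state* is $\{f_p:p\in E(c,Q)\}$. By Lemma 15, it contains the classes of all children, and all instances of retired bundles are constant on it.

**Lemma 16.** If a state is active and the classes of all its children have $\mathrm{SD}\ge t$, then its own class has $\mathrm{SD}\ge t+1$.

*Proof.* We apply Lemma 3 to the union $\mathcal U$ of the children's classes. All quantities below refer to the parent. By (3), every $p$ in the ellipsoid of child $(k,\sigma)$ satisfies
$$\big|\ell_l(p)-y_l-\tfrac34\sigma\,a_l\cdot v_k\big|\le h_l/8\qquad\text{for all }l. \tag{4}$$
Instances of bundles in $D$ are constant on $\mathcal U$, so consider $(l,\theta)$ with $l\notin D$.

Suppose first that $|\theta-y_l|\le h_l/2$. By (4), we have $\ell_l\ge y_l+\frac58h_l$ on child $(l,1)$ and $\ell_l\le y_l-\frac58h_l$ on child $(l,-1)$. So the instance has label 1 throughout the first child and label 0 throughout the second. Since the state is active, an instance of this kind exists.

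Now suppose that $|\theta-y_l|>h_l/2$. We claim that the instance is constant on each child $(k,\sigma)$. If $l$ equals $k$ or is a neighbor of $k$, this holds because $l$ is retired there. Otherwise, (4) gives
$$|\ell_l(p)-y_l|\le\tfrac38h_l+\tfrac18h_l<|\theta-y_l|,$$
which proves the claim. Hence the instance is either constant on $\mathcal U$ or has opposite constant labels on two children.

The hypotheses of Lemma 3 are thus satisfied, and Remark 4 completes the proof. □

It remains to choose the functions $\ell_k$ so that all states of small depth are active. We need one concentration estimate.

**Lemma 17.** Let $Q$ be rounded, let $\|v\|_Q=1$, and let $a$ be uniform in $\{-1,1\}^g$. Put $h=(a^\top Q^{-1}a)^{1/2}$. With probability at least $1-K^{-3}$,
$$h\ge\tfrac12\sqrt{g/\lambda_1}\qquad\text{and}\qquad|a\cdot v|\le h/2.$$

*Proof.* Let $F$ be a subspace of dimension $g/2$ on which $Q$ acts as $\lambda_1I$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. For a standard Gaussian vector $\xi$, the inequality $\cosh x\le e^{x^2/2}$ gives
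$$\mathbb E\,e^{\|\Pi a\|_2^2/6}=\mathbb E\,e^{a\cdot\Pi\xi/\sqrt3}\le\mathbb E\,e^{\|\Pi\xi\|_2^2/6}=(3/2)^{g/4}.$$
By Markov's inequality,
$$\Pr[\|\Pi a\|_2^2\ge3g/4]\le e^{-g/8}(3/2)^{g/4}\le e^{-g/50}.$$
Outside this event, the projection of $a$ onto $F$ has squared length at least $g/4$. This gives the first inequality.

Next, $\|v\|_2\le\lambda_1^{-1/2}$. By Hoeffding's inequality, $|a\cdot v|\le\frac14\sqrt{g/\lambda_1}$ except with probability $2e^{-g/32}$. Together with the first inequality, this gives the second. The total failure probability is at most $3e^{-2.4\kappa}\le K^{-3}$. □

*Proof (of Theorem 8).* Choose all $a_k\in\{-1,1\}^g$ and $s_k\in\{0,\dots,B^R-1\}$ independently and uniformly.

A *script* is a sequence of distinct indices from $[K]$, each marked by a sign or a star, such that the first entry, if any, has a sign. It splits into *blocks*, each consisting of a signed *leader* and the starred entries that follow it.

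To execute a block, apply Move with its leader and sign, retire its entries in order, and apply Round. This is defined whether or not the starred entries are neighbors. Executing a script from the root yields a state with a rounded matrix. That state depends only on the pairs $(a_k,s_k)$ whose indices occur in the script.

Every node of depth $t$ in the tree is produced by a script with $t$ blocks, which we call its *history*. There are at most $(3K+1)^T\le(4K)^T$ scripts of length at most $T$. We bound the probabilities of two bad events.

*Event 1: too many neighbors.* This is the event that some script of length $T$ has at least $T/2$ starred entries, each of which is a neighbor of its leader in the state at the start of its block.

Fix a script and expose the pairs $(a_k,s_k)$ in its order. When a starred index $l$ is exposed, the matrix at the start of its block and the leader's vector $v_k$ are already determined, while $a_l$ is uniform. By Lemma 17, $l$ is a neighbor with conditional probability at most $K^{-3}$. So Event 1 has probability at most
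$$(4K)^TK^{-3T/2}=(4/\sqrt K)^T<\tfrac12.$$

*Event 2: an inactive state.* This is the event that some script of length at most $T$ yields an inactive state.

Fix a script and condition on its pairs $(a_k,s_k)$. This fixes its state $(c,Q,D)$. Each entry causes one Retire and at most one Move, so Lemma 15 gives
$$\lambda_1\le\Psi(Q)\le2^{-6K}\cdot512^{T}\le1\qquad\text{and}\qquad\|c\|_2\le2^{3K}.$$

Consider any $k\notin D$. By Lemma 17, $h_k\ge\sqrt g/2\ge2$ except with probability $K^{-3}$. Given $a_k$, the integer $\lfloor y_k\rfloor=\lfloor a_k\cdot c\rfloor+s_k$ is uniform on a translate of $\{0,\dots,B^R-1\}$, shifted by at most $\sqrt g\,2^{3K}+1$. Since $B^R\ge2^{4K}$,
$$\Pr\big[\lfloor y_k\rfloor\notin\Theta_K\big]\le\frac{\sqrt g\,2^{3K}+1}{2^{4K}}+\frac RB\le2K^{-3}.$$
If neither failure occurs, then $k$ and $\theta=\lfloor y_k\rfloor$ witness that the state is active. There are at least $K-T=T$ indices outside $D$, and their pairs are independent. So Event 2 has probability at most
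$$(4K)^T(3K^{-3})^T<\tfrac12.$$

Fix a choice of all $(a_k,s_k)$ for which neither event occurs. Every node of depth at most $T/2$ then has a history of length less than $T$. Otherwise, the first $T$ entries of its history would contain at most $T/2$ leaders, and would witness Event 1. Since Event 2 does not occur, every such node is active.

By Lemma 16 and induction on $t$, the class of every node of depth $T/2-t$ has $\mathrm{SD}\ge t$. The class of the root is a subclass of $\mathcal G_K$, so $\mathrm{SD}(\mathcal G_K)\ge T/2=K/4$. □
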